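\documentclass[12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\e}{\mathrm e}

\begin{document}

\begin{frontmatter}

\title{Efficient estimation in the Boolean model by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Averaging improves the classical estimators of the Boolean model, whose likelihood is intractable. This paper determines how far such improvements can go. The exact likelihood of a stationary Boolean model in $\R^d$ is shown to be locally asymptotically normal at every intensity, for arbitrary compact grains, whether the set is observed completely, on a grid or on sections. The only assumption is that $R^d\log\log R$ is integrable, where $R$ is the size of a grain, so long-range dependence is allowed. The inverse of the information is the limit of the oracle risks of averaging, and a two-stage average attains it in smooth identifiable parametric models. The moment condition is sharp: if $\log\log R$ is replaced by any function of smaller order, estimation at the parametric rate can be impossible.
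\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

We consider the estimation of the parameters of a Boolean model, the union $Z$ of random compact grains placed at the points of a Poisson process in $\R^d$. The data are one realisation of $Z$ in a window of volume $N$. This is the basic model of stochastic geometry \cite{chiu}. The grains overlap, and some are completely hidden, so the likelihood is an integral over all the configurations of grains that produce the observed set.

Inference has therefore relied on summaries such as areas, perimeters, tangent points and contact distributions, see \cite{heinrich,molchanov}. Their asymptotic normality is well understood when large grains are rare enough \cite{hlpw,hls}. For balls of radius $R$, the usual assumption is $\E R^{2d}<\infty$. Likelihood methods have been used on the line \cite{osborne} and, through conditional simulation, in the plane \cite{lieshout}. We are not aware of an asymptotic information bound, or of an estimator proved to be efficient, for overlapping grains in dimension two or more.\\

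Lavancier and Rochet \cite{lr} proposed to combine competing estimators linearly, with weights computed from their mean squared error matrix. They proved that the result behaves like the oracle, that is, the best combination of the given collection. In a Boolean model of discs their simulations show large gains, with a mean squared error divided by more than three in one case. The oracle depends on the collection, however. This leaves open how much remains to be gained, and whether averaging can extract all the information in the observed set.

The present paper answers both questions. We prove that the exact likelihood is locally asymptotically normal (LAN) at every intensity and every grain distribution such that $R^d\log\log R$ is integrable, in all directions of the nonparametric model. The information is positive in every direction that changes the law of the data to first order. Its inverse is the limit of the oracle risks of an explicit family of averages. In parametric models we construct an averaging estimator that attains this bound at every interior value of the parameter.

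For balls, $Z$ is the whole space as soon as $\E R^d=\infty$ \cite{meester}. Up to an iterated logarithm, our assumption thus only asks that the model be non-trivial. It includes long-range dependent models in which the empirical volume fraction has a variance of much larger order than $1/N$. For general grains we show that the iterated logarithm is the exact threshold for estimation at the rate $\sqrt N$.\\

The closest results concern other models with hidden variables. Le Cam and Yang \cite{lecam} gave conditions under which LAN survives a loss of information, and Bickel and Ritov \cite{bickel} proved LAN for hidden Markov chains. Estimators based on blocks of data appear in \cite{ryden}. Lai and Lim \cite{lai} showed that block likelihood estimators are efficient in hidden Markov random fields under assumptions of correlation decay. We borrow the use of blocks from this literature, but we need no rate of correlation decay, either for $Z$ or for the hidden grains given $Z$. Two arguments replace it. The first is a truncation at all dyadic scales, which removes the effect of large grains without locating them. The second uses the fact that raising the intensity amounts to taking the union of $Z$ with an independent Boolean model. This controls the likelihood on a cone of local alternatives, and analytic continuation gives all the others.\\

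Section~\ref{construction} describes the model and the estimator. The results are stated in Section~\ref{theory} and applied to three models in Section~\ref{appli}. All proofs are in the Appendix.

\section{The averaging procedure}\label{construction}

\subsection{The Boolean model}

Let $\nu$ be a finite measure on the non-empty compact subsets of $\R^d$. It is the product of the intensity and the grain distribution. Let $\eta$ be a Poisson process of pairs $(x,K)$ with intensity measure $\Lambda=dx\otimes\nu$, and set
$$Z=\bigcup_{(x,K)\in\eta}(x+K).$$
The size $R=R(K)$ is the smallest number $R\geq1$ such that $K\subset[-R/2,R/2]^d$. With $w(t)=\log\log(t+16)$, we assume that
\begin{equation}\label{M}
\int R^d\,w(R)\,d\nu<\infty .
\end{equation}
We observe $Z\cap G\cap W_n$, where $W_n=[0,n]^d$ has volume $N=n^d$ and $G$ is a fixed non-empty closed set invariant under $\Z^d$. For example, $G$ may be $\R^d$, the grid $\Z^d$, or a family of parallel hyperplanes. The law $P^n_\nu$ of the observation is determined by
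$$\psi(C)=-\log\Prob(Z\cap C=\emptyset)=\int|C-K|\,\nu(dK),\qquad C\subset G\text{ compact},$$
where $|C-K|$ is the volume of $\{x:(x+K)\cap C\neq\emptyset\}$. The derivative of $\psi$ when $\nu$ is perturbed in the direction $g\,\nu$ is
$$\dot\psi(C)=\int g(K)\,|C-K|\,\nu(dK).$$

By a \emph{parametric model} we mean a family $d\nu_\theta=\e^{f_\theta}d\nu_0$, indexed by a compact convex set $\Theta\subset\R^m$ with non-empty interior, that satisfies two conditions.
\begin{itemize}
\item[(P1)] The map $\theta\mapsto f_\theta(K)$ is twice continuously differentiable, and
$$\int\sup_{\theta\in\Theta}\Big\{\e^{f_\theta}\big(w(R)+|\nabla f_\theta|^4+|\nabla^2f_\theta|^2\big)\Big\}R^d\,d\nu_0<\infty .$$
\item[(P2)] The map $\theta\mapsto\psi_\theta$ is one-to-one, and $u^\top\nabla\psi_\theta$ is not identically zero for any $\theta\in\Theta$ and $u\neq0$.
\end{itemize}
In this case we always take $g=\nabla f_\theta$, so that $\dot\psi=\nabla\psi_\theta$.

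\subsection{Averaging within a block}\label{sec:block}

Fix integers $L\geq1$ and $r\geq0$. Cut $W_L$ into closed cubes of side $2^{-r}$ and call \emph{pixels} their non-empty intersections with $G$. A \emph{test set} is a non-empty union of pixels. The variables
$$e_C=1-\e^{\psi(C)}\,\mathbf 1\{Z\cap C=\emptyset\},\qquad C\text{ a test set},$$
form a centred vector $\mathbf e$ whose covariance matrix is explicit:
$$\Sigma_{C,C'}=\exp\{\psi(C)+\psi(C')-\psi(C\cup C')\}-1 .$$

If $e_C$ is computed at $\theta$, its mean under a nearby $\theta'$ is $\dot\psi(C)^\top(\theta'-\theta)$ to first order. For $m=1$, the variables $\theta+e_C/\dot\psi(C)$ are therefore competing locally unbiased estimators. In general, write $\dot\psi$ for the matrix with rows $\dot\psi(C)^\top$ and consider the combinations $\theta+\lambda^\top\mathbf e$ with $\lambda^\top\dot\psi=\Id$. This constraint plays the role of the condition that the weights sum to one. With $\Sigma^+$ the pseudo-inverse, put
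\begin{equation}\label{block}
I_{L,r}=L^{-d}\,\dot\psi^\top\Sigma^+\dot\psi,\qquad \Delta_{L,r}=L^{-d/2}\,\dot\psi^\top\Sigma^+\mathbf e .
\end{equation}
When $I_{L,r}$ is invertible, the usual formula for the optimal weights \cite{hansen,lr} shows that the oracle is $\theta+L^{-d/2}I_{L,r}^{-1}\Delta_{L,r}$, with mean squared error matrix $L^{-d}I_{L,r}^{-1}$ at $\theta$. The definitions \eqref{block} also make sense for any $\nu$ and any direction $g$, outside a parametric model.

\subsection{Averaging the blocks}\label{sec:blocks}

The arithmetic mean of these oracles over the blocks of a large window can be very poor, because one large grain disturbs many blocks at once. We bound this influence by truncation, as in robust estimation \cite{huber}, and we do so at every scale.

Let $\omega(s)=\int_{R\geq s}R^dw(R)\,d\nu$, or its supremum over $\theta$ in a parametric model. Since $\omega(s)\to0$, we can fix $A=A_L\to\infty$ such that, for large $L$,
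\begin{equation}\label{A}
A\leq L^{1/4},\qquad A^{d+5}\,\omega(L/A)\leq1 .
\end{equation}
For $n\geq AL$, put $s=\lceil L/A\rceil$, $\ell=L+s$ and $M=\lfloor n/\ell\rfloor$. The blocks
$$B_b=\ell b+W_L,\qquad b\in\{0,\dots,M-1\}^d,$$
lie in $W_n$ and are separated by corridors of width $s$. Let $X_b$ be the statistic $\Delta_{L,r}$ computed in $B_b$ and truncated to $[-A,A]$. Set $X_b=0$ for the other $b\in\Z^d$. Here and below, truncations and medians are taken coordinatewise.

A \emph{cell} of level $j\geq0$ is a set $2^jk+\{0,\dots,2^j-1\}^d$ with $k\in\Z^d$. For $j\geq1$ it is the union of $2^d$ cells of level $j-1$, its children. Put
$$\tau_j=A^2\,2^{jd/2}\sqrt{\log(j+3)} .$$
Start from $T_{\{b\}}=X_b$. For a cell $Q$ of level $j\geq1$, let $V_Q$ be the sum of $T_{Q'}$ over its children, let $\mu_Q$ be a median of the law of $V_Q$, and let $T_Q$ be $V_Q$ truncated to $[\mu_Q-\tau_j,\mu_Q+\tau_j]$. Let $T$ be the value at the smallest cell containing $\{0,\dots,M-1\}^d$, and put
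$$U_n=M^{-d/2}(T-\E T).$$

In a parametric model, we write $U_n(\theta)$ when the weights, the medians and $\E T$ are computed at $\theta$. Given an initial estimator $\tilde\theta_n$, rounded to a nearest point of $\Theta\cap N^{-1/2}\Z^m$, the averaging estimator is
\begin{equation}\label{est}
\hat\theta_n=\tilde\theta_n+N^{-1/2}\,I_{L,r}(\tilde\theta_n)^+\,U_n(\tilde\theta_n).
\end{equation}
The rounding is Le Cam's discretisation device \cite[Section 5.7]{vdv}. The medians and $\E T$ are characteristics of the model that can be approximated by simulation. We treat them as known.

\section{Theoretical results}\label{theory}

\subsection{Local asymptotic normality}

The first result involves no parametric model. Let $\mathcal H$ be the space of real functions $g$ with $\|g\|^2=\int g^2R^d\,d\nu<\infty$. We write $\Delta_n(g)$ for the limit in $\mathbb L^2$ of $\Delta_{n,r}$ as $r\to\infty$. By \eqref{score} below, it exists and is the normalised score of the observation.

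\begin{theorem}\label{lan}
Let $\nu$ satisfy \eqref{M} and let $g\in\mathcal H$.
\begin{itemize}
\item[(i)] The limit
$$I(g)=\lim_{L,r\to\infty}L^{-d}\,\dot\psi^\top\Sigma^+\dot\psi$$
exists and is at most $\int g^2d\nu$. It is positive if and only if $\dot\psi(C)\neq0$ for some compact $C\subset G$.
\item[(ii)] If $d\nu_n=v_n\,d\nu$ and $\sqrt N(\sqrt{v_n}-1)\to g/2$ in $\mathcal H$, then under $P^n_\nu$,
$$\log\frac{dP^n_{\nu_n}}{dP^n_\nu}=\Delta_n(g)-\frac12I(g)+o_p(1),\qquad \Delta_n(g)\overset{d}{\longrightarrow}\mathcal N(0,I(g)).$$
\end{itemize}
\end{theorem}

We make three comments.
\begin{itemize}
\item The grains need not be convex or connected, and it may be impossible to recognise any of them in $Z$. There is no restriction on the intensity.
\item The map $g\mapsto\Delta_n(g)$ is linear, so the convolution and local asymptotic minimax theorems \cite[Section 3.11]{vdvw} apply. For example, when the grain distribution is unknown, the limit law of a regular estimator of the intensity has variance at least $(\int g\,d\nu)^2/I(g)$ for every $g$ with $I(g)>0$.
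\item In a parametric model, (P1) and Taylor's formula show that $\nu_{\theta+h_n/\sqrt N}$ satisfies the condition in (ii) with $g=h^\top\nabla f_\theta$ when $h_n\to h$. The model is thus LAN at every interior $\theta$, with central sequence $\Delta_n(\theta)=\Delta_n(\nabla f_\theta)$. Its information matrix $I(\theta)=\lim I_{L,r}(\theta)$ is positive definite by (P2).
\end{itemize}

\subsection{Efficiency of the averaging estimator}

\begin{theorem}\label{eff}
Consider a parametric model.
\begin{itemize}
\item[(i)] There is an estimator $\tilde\theta_n$ such that $\sqrt N(\tilde\theta_n-\theta)=O_p(1)$ under every $\theta\in\Theta$.
\item[(ii)] Start from any such estimator, and let $L=L_n\to\infty$ and $r=r_n\to\infty$ with $L_n\leq\sqrt n$. Then, under every interior $\theta$,
$$\sqrt N(\hat\theta_n-\theta)=I(\theta)^{-1}\Delta_n(\theta)+o_p(1)\overset{d}{\longrightarrow}\mathcal N\big(0,I(\theta)^{-1}\big),$$
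and $I_{L,r}(\tilde\theta_n)\to I(\theta)$ in probability.
\end{itemize}
\end{theorem}

By Theorem~\ref{lan}, this expansion implies that $\hat\theta_n$ is regular and efficient, and that it is locally asymptotically minimax for bounded continuous bowl-shaped losses. The comparison is with all estimators, and no longer with the combinations of a given collection. The estimated oracle risk $N^{-1}I_{L,r}(\tilde\theta_n)^{-1}$ provides asymptotic confidence regions.

The number of test sets is exponential in the number of pixels of a block, but $L_n$ and $r_n$ may grow arbitrarily slowly. The initial estimator in (i) is obtained by repeating a correction of the form \eqref{est}, with $L$ and $r$ fixed, on sub-windows of increasing size. We obtain no rate for the convergence of $I_{L,r}$, and we make no claim about the global maximiser of the likelihood.

\subsection{Sharpness of the moment condition}

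\begin{theorem}\label{sharp}
Let $G=\R^d$, let $B$ be the unit ball, and let $\tilde w\geq1$ be non-decreasing with $\tilde w(t)=o(\log\log t)$. There is a measure $\nu_*$, carried by finite unions of unit balls and satisfying $\int R^d\tilde w(R)\,d\nu_*<\infty$, such that in the model $\nu_\theta=\theta\delta_B+\nu_*$, $\theta\in[1,2]$,
$$\sup_{|\theta'-\theta|\leq h/\sqrt N}\|P^n_{\nu_{\theta'}}-P^n_{\nu_\theta}\|_{TV}\longrightarrow0\qquad\text{for every }h>0 .$$
Consequently, every sequence of estimators fails to be $\sqrt N$-consistent at almost every $\theta$.
\end{theorem}

This model satisfies (P2), and it satisfies (P1) with $\tilde w$ in place of $w$. Thus Theorem~\ref{eff} and the positivity in Theorem~\ref{lan} both fail under the weaker moment condition. The grains of $\nu_*$ are sparse clouds, too faint to be located, whose fluctuations imitate a change of $\theta$. The construction is inspired by the detection threshold for sparse mixtures \cite{ingster}. We do not know whether the iterated logarithm can be dropped for convex grains.

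\section{Applications}\label{appli}

\subsection{Discs with beta distributed radii}

In \cite[Section 4.3]{lr}, $G=\R^2$, the intensity is $\rho$, and the grains are discs whose radius $t$ has density $10\alpha(1-10t)^{\alpha-1}$ on $[0,0.1]$. Let $(\rho,\alpha)$ range over a compact rectangle in $(0,\infty)^2$. Then $\nabla f_\theta=(1/\rho,\,1/\alpha+\log(1-10t))^\top$ and (P1) holds. For a disc $C$ of radius $u$,
$$\psi_\theta(C)=\pi\rho\Big(u^2+\frac{u}{5(1+\alpha)}+\E t^2\Big),$$
and the first two coefficients give (P2). Hence $I(\theta)^{-1}$ is the limit of what can be achieved in this model by adding further estimators to the average, and \eqref{est} attains it. Since the grains are bounded, the blocks are independent for large $L$. The proof then shows that $T$ can be replaced by the plain sum of the $X_b$.

\subsection{Balls with heavy-tailed radii}

Let $G=\R^d$ and let the grains be balls with intensity $\rho$, whose radius has density $\beta t^{-\beta-1}$ on $[1,\infty)$. The model is non-trivial exactly when $\beta>d$. The covariance of the indicator of $Z$ at lag $x$ is proportional to $\exp\{\int|K\cap(K+x)|\,d\nu\}-1$, which is of order $|x|^{d-\beta}$. For $d<\beta<2d$, the empirical volume fraction therefore has variance of order $n^{d-\beta}$, much larger than $1/N$.

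On a compact rectangle in $(0,\infty)\times(d,\infty)$, (P1) holds and one can take $A=\log L$. For a ball $C$ of radius $u$, $\psi_\theta(C)$ is a polynomial in $u$ whose two leading coefficients give $\rho$ and $\rho\beta/(\beta-1)$, so (P2) holds too. Thus $\rho$, $\beta$ and, by substitution, the volume fraction are estimated efficiently at the rate $\sqrt N$ for every $\beta>d$.

\subsection{Binary images}

Let $G=\Z^d$ and let the grains have bounded size. Their traces on the grid fall into finitely many shapes $S\subset\Z^d$, up to translation. The law of the image depends only on the intensities $\theta_S$ of these shapes, and is the same as for $\nu_\theta=\sum_S\theta_S\,\delta_{S+[0,1]^d}$. Fix the list of shapes and let each $\theta_S$ range over a compact interval of $(0,\infty)$. Condition (P1) is clear.

The map $\theta\mapsto\psi_\theta$ is linear. Suppose that $\sum_Su_S\,\#\{i:(S+i)\cap C\neq\emptyset\}=0$ for all finite non-empty $C$. By inclusion-exclusion, $\sum_Su_S\,\#\{i:S+i\supset C\}=0$ as well. If $u\neq0$, taking for $C$ a largest shape with $u_S\neq0$ gives a contradiction. So (P2) holds, and \eqref{est} is efficient without any parametric form for the frequencies of the shapes.

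\section{Appendix}

The letter $c$ denotes a constant that may change from line to line. We say that a grain $y=(x,K)$ \emph{touches} a set if the cube $x+[-R/2,R/2]^d$ meets it. Let $H_n$ be the set of grains touching $W_n$. For a given $K$, the corresponding $x$ fill a volume $(n+R)^d\leq2^dNR^d$.

Let $F$ be a bounded function of a Poisson process with finite intensity measure $\Lambda$, and put $D_yF=F(\eta+\delta_y)-F(\eta)$. We use the Mecke formula and the Poincar\'e inequality \cite{lp}, in the form
\begin{equation}\label{poincare}
\Cov\Big(F,\int g\,d(\eta-\Lambda)\Big)=\E\int g\,D_yF\,d\Lambda,\qquad \Var F\leq\E\int(D_yF)^2d\Lambda .
\end{equation}
We also use Wu's inequality \cite{wu}: if $|D_yF|\leq\beta$ and $\int(D_yF)^2d\Lambda\leq v$, then
\begin{equation}\label{wu}
\log\E\,\e^{t(F-\E F)}\leq t^2v\qquad\text{for }|t|\beta\leq1 .
\end{equation}
Finally, two Poisson laws have Hellinger affinity $\exp\{-\frac12\int(\sqrt{d\Lambda}-\sqrt{d\Lambda'})^2\}$. The $\mathbb L^1$ distance between their densities is therefore at most
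\begin{equation}\label{hell}
2\Big(\int\big(\sqrt{d\Lambda}-\sqrt{d\Lambda'}\big)^2\Big)^{1/2}.
\end{equation}

The normalised score of the hidden process is
$$S_n=N^{-1/2}\int_{H_n}g\,d(\eta-\Lambda).$$
Let $\mathcal F_{L,r}$ be the $\sigma$-field that records which pixels of $W_L$ meet $Z$. A product of indicators $\mathbf 1\{Z\cap C=\emptyset\}$ is again such an indicator, so the $e_C$ span all centred $\mathcal F_{L,r}$-measurable variables. Since $\Cov(e_C,S_L)=L^{-d/2}\dot\psi(C)$ by \eqref{poincare}, we get
\begin{equation}\label{score}
\Delta_{L,r}=\E[S_L\mid\mathcal F_{L,r}],\qquad I_{L,r}=\Var\Delta_{L,r}.
\end{equation}
As $r\to\infty$, $\mathcal F_{L,r}$ increases to the $\sigma$-field $\mathcal F_{L,\infty}$ generated by $Z\cap G\cap W_L$. We use \eqref{score} as a definition for $r=\infty$, and then omit this index.

Call a grain \emph{small} if $R<s$ and \emph{large} otherwise. Let $\xi_b$ be the value of $X_b$ when all large grains are deleted. A small grain touches at most one block, so the $\xi_b$ attached to the $M^d$ blocks are independent and identically distributed. The first lemma shows that the observable statistic $T$ recovers the fluctuations of their sum.

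\begin{lemma}\label{multi}
Let $X_b$ be obtained by applying the same measurable function, bounded by $A$, to the data in each block, and define $T$ as in Section~\ref{sec:blocks}. Assume \eqref{A}, with $A$ larger than a constant depending only on $d$. There are events $E_b$ with $\Prob(E_b)\leq cA^{-4}$ such that, outside $E_b$, no large grain touches $B_b$, and any modification of the small grains touching $B_b$ changes $T$ and $X_b$ by the same amount. Moreover,
$$\Var\Big(T-\sum_b\xi_b\Big)\leq cM^d/A ,$$
and $c$ depends only on $d$.
\end{lemma}

\noindent\textit{Proof.} \emph{Influence of a large grain.} Give a large grain the level $i=\min\{i\geq0:R\leq2^i\ell\}$, and put $a_i=(2^i\ell)^d\,\nu(\text{level }i)$. At level $0$ we have $\ell\leq(A+1)R$. At level $i\geq1$ we have $2^i\ell<2R$, and hence $\log(i+3)\leq c\,w(R)$. By \eqref{A},
\begin{equation}\label{alpha}
\sum_{i\geq0}a_i\log(i+3)\leq cA^d\omega(L/A)\leq cA^{-5}.
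\end{equation}
We identify a cell of level $j$ with the cube of side $2^j\ell$ formed by its blocks and their corridors. The grains of level $i$ that touch it have $\Lambda$-measure at most $2^da_i2^{d(j-i)_+}$.

For a cell $Q'$ of level $i$, $T_{Q'}$ lies in a fixed interval of length $2\tau_i$. A grain of level $i$ touches at most $3^d$ such cells, and truncations are $1$-Lipschitz. So if $Q$ has level $j$, $y$ has level $i$, and $F$ is $V_Q$ or $T_Q$, then, with $c_1=2\cdot3^d$,
\begin{equation}\label{infl}
|D_yF|\leq c_1\tau_{i\wedge j},\qquad
\int_{\text{level }i}(D_yF)^2d\Lambda\leq cA^42^{jd}a_i\log\big((i\wedge j)+3\big).
\end{equation}
Also, a modification of the small grains touching one block changes $F$ by at most $2A$.

\emph{Truncations are rarely active.} Fix $b$, and let $Q_j$ be the cell of level $j$ containing it. Let $O$ be the event that, for some $i\geq0$, a grain of level $i$ touches $Q_i$. By \eqref{alpha}, $\Prob(O)\leq cA^{-5}$. Outside $O$, no large grain touches $B_b$, and $V_{Q_j}$ equals its value $V_j'$ after deletion of all grains of level at least $j$.

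Put $\kappa_j=8A\log(j+3)$. Call a level $i<j$ \emph{near} $j$ if $c_1\tau_i\kappa_j>\tau_j$. Let $V_j''$ be obtained from $V_j'$ by integrating out the grains of the near levels. By \eqref{poincare}, \eqref{infl} and Chebyshev's inequality,
$$\Prob(|V_j'-V_j''|>\tau_j/8)\leq c\sum_{i\text{ near }j}a_i .$$
If $i$ is near $j$, then $2^{(j-i)/2}\leq c_1\kappa_j\leq cA(1+j-i)\log(i+3)$, which forces $j-i\leq cA\log(i+3)$. By \eqref{alpha}, the sum of these probabilities over $j$ is at most $cA^{-4}$.

The variable $V_j''$ inherits the bounds \eqref{infl}, and it depends only on the small grains and on the levels with $c_1\tau_i\kappa_j\leq\tau_j$. Take $t=\pm\kappa_j/\tau_j$. Apply \eqref{wu} given the small grains, and then the bounded differences inequality \cite{blm} to the at most $2^{jd}$ blocks of $Q_j$. Using \eqref{alpha}, this gives
$$\log\E\,\e^{t(V_j''-\E V_j')}\leq c\,t^22^{jd}(A^4A^{-5}+A^2)\leq c\log(j+3).$$
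Hence $\Prob(|V_j''-\E V_j'|>\tau_j/8)\leq2(j+3)^{c-A}$. For large $A$, the sum over $j\geq1$ is again at most $cA^{-4}$.

Let $E_b$ be the union of $O$ and of all these exceptional events. Outside $E_b$ we have $|V_{Q_j}-\E V_j'|\leq\tau_j/4$ for all $j\geq1$. Since $\Prob(E_b)<1/2$, the median $\mu_{Q_j}$ is also within $\tau_j/4$ of $\E V_j'$. So $|V_{Q_j}-\mu_{Q_j}|\leq\tau_j/2$ outside $E_b$. A change of $X_b$ has size at most $2A\leq\tau_j/2$, and it is therefore transmitted unchanged through all levels.

\emph{The variance.} For $F=T-\sum_b\xi_b$, independence gives
$$\Var F\leq\E\Var(F\mid\text{small grains})+\E\Var(F\mid\text{large grains}).$$
The first term is at most $cM^dA^4A^{-5}$ by \eqref{poincare}, \eqref{infl} and \eqref{alpha}. Resampling the small grains touching $B_b$ changes $F$ by at most $4A$, and leaves it unchanged outside $E_b$. By the Efron--Stein inequality \cite{blm}, the second term is at most $cM^dA^2A^{-4}$. \qed\\

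We now return to the variables $X_b$ of Section~\ref{sec:blocks} and put
$$U_n^\circ=M^{-d/2}\sum_b(\xi_b-\E\xi_b).$$

\begin{lemma}\label{super}
Let $g$ have values in $\R^m$, with $\int(1+|g|^4)R^d\,d\nu\leq c_0$. For large $L$, $n\geq AL$ and $r\leq r'\leq\infty$, we have $\E|U_n-U_n^\circ|^2\leq c/A$. The matrices $\Var U_n^\circ$, $\Cov(\xi_0,S_L)$ and $\Cov(U_n,S_n)$ are all equal to $I_{L,r}+O(A^{-1/2})$, and
\begin{equation}\label{key}
\Var(\Delta_{n,r'}-U_n)=I_{n,r'}-I_{L,r}+O(A^{-1/2}).
\end{equation}
The constants depend only on $d$, $m$ and $c_0$.
\end{lemma}

\noindent\textit{Proof.} The first bound is Lemma~\ref{multi}, applied to each coordinate. The fourth moment of $S_L$ is bounded, and so is that of $\Delta_{L,r}$ by \eqref{score}. Thus $\E|X_0-\Delta_{L,r}|^2\leq cA^{-2}$. Lemma~\ref{multi} also gives $\E|\xi_0-X_0|^2\leq cA^{-2}$. This proves the claims on $\Var U_n^\circ=\Var\xi_0$ and on $\Cov(\xi_0,S_L)$.

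Since $\xi_b$ depends only on the grains touching $B_b$,
$$\Cov(U_n^\circ,S_n)=(ML/n)^{d/2}\Cov(\xi_0,S_L),$$
and $1-3/A\leq ML/n\leq1$. The claim on $\Cov(U_n,S_n)$ follows. Finally, $U_n$ is $\mathcal F_{n,r'}$-measurable, so $\Cov(U_n,\Delta_{n,r'})=\Cov(U_n,S_n)$. Expanding the variance gives \eqref{key}. \qed

\subsubsection*{Proof of Theorem \ref{lan} (i).}

\noindent\emph{Existence.} Let $g$ be bounded. By \eqref{key}, $I_{n,r'}\geq I_{L,r}-cA_L^{-1/2}$ for $n\geq A_LL$ and $r'\geq r$. With $r=r'=\infty$ this gives $\liminf I_n\geq\limsup I_L$, as in Fekete's lemma, so $I_n$ has a limit $I(g)$. Next, let $n,r'\to\infty$, then $r\to\infty$, then $L\to\infty$. We get $\liminf I_{n,r'}\geq I(g)$. Since $I_{n,r'}\leq I_n$, the double limit is $I(g)$.

By \eqref{score}, $I_{L,r}^{1/2}$ is a seminorm in $g$, and
\begin{equation}\label{semi}
I_{L,r}\leq\int g^2(1+R/L)^d\,d\nu\leq2^d\|g\|^2 .
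\end{equation}
The convergence therefore extends to all $g\in\mathcal H$ by density, and $I(g)\leq\int g^2d\nu$.

\emph{Positivity.} If $\dot\psi=0$, then $I(g)=0$. Suppose that $\dot\psi(C)\neq0$. Apply Lemma~\ref{multi} with $X_b$ equal to the proportion of sets avoided by $Z$ among the integer translates of $C$ contained in $B_b$. Then $\Var T\leq cM^d$ and
$$\Cov\Big(\sum_bX_b,\sqrt NS_n\Big)=-M^d\e^{-\psi(C)}\dot\psi(C).$$
Let $p_b(y)$ be the proportion of these translates that meet the grain $y$. Then $\int p_b(x,K)\,dx\leq cR^d$, where $c$ depends on $C$. We always have $|D_y(T-\sum_bX_b)|\leq2\sum_bp_b(y)$. If $y$ is small and touches $B_b$, the left-hand side vanishes outside $E_b$. By \eqref{poincare},
$$\Big|\Cov\Big(T-\sum_bX_b,\sqrt NS_n\Big)\Big|\leq cM^d\int|g|R^d\big(A^{-4}+\mathbf 1\{R\geq s\}\big)\,d\nu .$$
The integral tends to $0$ as $L\to\infty$. So there are $L$ and $\epsilon>0$ such that $|\Cov(T,\sqrt NS_n)|\geq\epsilon M^d$ for all large $n$. As $T$ is observable, the Cauchy--Schwarz inequality yields $NI_n\geq\epsilon^2M^d/c$. Hence $I(g)\geq\epsilon^2/(c\,\ell^d)>0$. \qed

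\subsubsection*{Proof of Theorem \ref{lan} (ii).}

\noindent Suppose first that $g$ is bounded. In Steps 1 to 3, all quantities refer to the two-dimensional direction $\bar g=(1,g)^\top$. In particular $S_n$ and $\Delta_n$ are vectors, and $I=\lim I_n$ is a $2\times2$ matrix. Put $\Gamma=\int\bar g\bar g^\top d\nu$.

For $h\in\R^2$, let $\Prob_h$ be the law of the Poisson process on $H_n$ when $\nu$ is replaced by $\exp(h^\top\bar g/\sqrt N)\,\nu$. We regard $S_n$ and $U_n^\circ$ as fixed functions of the configuration. Then
$$\frac{d\Prob_h}{d\Prob_0}=\e^{h^\top S_n-k_n(h)},\qquad k_n(h)=\int_{H_n}\Big(\e^{h^\top\bar g/\sqrt N}-1-\frac{h^\top\bar g}{\sqrt N}\Big)d\Lambda\longrightarrow\frac12h^\top\Gamma h .$$
So each exponential moment of $S_n$ is bounded in $n$, and $\Prob_h$ and $\Prob_0$ are mutually contiguous. The likelihood ratio of the observation is $\Phi_n(h)\,\e^{-k_n(h)}$, where
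$$\Phi_n(z)=\E\big[\e^{z^\top S_n}\mid\mathcal F_n\big],\qquad z\in\mathbb C^2,$$
is a random entire function, defined through a regular conditional distribution. Note that $\Phi_n(0)=1$ and $\nabla\Phi_n(0)=\Delta_n$.

Take $L=\lfloor n^{1/4}\rfloor$ and $r=\infty$. By Lemma~\ref{super} and part (i),
\begin{equation}\label{lin}
\E|\Delta_n-U_n^\circ|^2\longrightarrow0 .
\end{equation}
The $\xi_b$ are independent and bounded by $A=o(M^{d/2})$, so $\Delta_n$ converges in law to $\mathcal N(0,I)$ by Lindeberg's theorem.

\emph{Step 1: adding a few grains shifts the score.} Let $h$ belong to the open cone $\mathcal C=\{h:h_1>|h_2|\sup|g|\}$. Then $h^\top\bar g\geq0$. Thus $\Prob_h$ is the law of $\eta+\eta'$, where $\eta'$ is an independent Poisson process with intensity measure $(\e^{h^\top\bar g/\sqrt N}-1)\Lambda$. This is the sprinkling coupling of percolation theory. Let $Y$ and $Y'$ be the observations produced by $\eta$ and $\eta+\eta'$.

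A given block is touched by $\eta'$ with probability at most $cL^d/\sqrt N$. So the variance of $U_n^\circ(\eta+\eta')-U_n^\circ(\eta)$ is $O(A^2L^d/\sqrt N)$, which tends to $0$. On $H_L$, the density of $\Prob_h$ is $\exp\{u^\top S_L-k_L(u)\}$ with $u=(L/n)^{d/2}h$. It differs from $1+u^\top S_L$ by $O(|u|^2)$ in $\mathbb L^1$. The mean of the same difference is therefore
$$(ML/n)^{d/2}\Cov(\xi_0,S_L)\,h+O\big(A(L/n)^{d/2}\big)\longrightarrow Ih .$$
By contiguity, $\Delta_n-U_n^\circ$ tends to $0$ in probability under $\Prob_h$ as well as under $\Prob_0$. Hence
\begin{equation}\label{shift}
\Delta_n(Y)=\Delta_n(Y')-Ih+o_p(1).
\end{equation}

\emph{Step 2: a differential equation on the cone.} The variable $\Delta_n(Y)$ is bounded in $\mathbb L^2$. By \eqref{shift}, truncating $\Delta_n(Y')-Ih$ at a level $a$ gives a function of $Y'$ within $c/a+o(1)$ of $\Delta_n(Y)$ in $\mathbb L^1$. Letting $a\to\infty$, we obtain
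$$\E[\Delta_n(Y)\mid Y']=\Delta_n(Y)+o_p(1)=\Delta_n(Y')-Ih+o_p(1).$$
Now $Y'$ is a function of $(Y,\eta')$, because it is the union of $Y$ and the set observed from $\eta'$. Since $\eta'$ is independent of $\eta$,
$$\E[S_n(\eta)\mid Y']=\E\big[\E[S_n(\eta)\mid Y,\eta']\mid Y'\big]=\E[\Delta_n(Y)\mid Y'].$$
Moreover, $S_n(\eta+\eta')-S_n(\eta)=N^{-1/2}\int_{H_n}\bar g\,d\eta'$ tends to $\Gamma h$ in $\mathbb L^2$. By Bayes' formula, $\E[S_n(\eta+\eta')\mid Y']$ is $\nabla\Phi_n(h)/\Phi_n(h)$ evaluated at $Y'$. Together these facts give
\begin{equation}\label{ode}
\frac{\nabla\Phi_n(h)}{\Phi_n(h)}=\nabla\Phi_n(0)+(\Gamma-I)h+o_p(1),\qquad h\in\mathcal C,
\end{equation}
under $\Prob_h$, and then under $\Prob_0$ by contiguity.

\emph{Step 3: analytic continuation.} For each $t$, $\E\sup_{|z|\leq t}|\Phi_n(z)|\leq\E\,\e^{t|S_n|}$ is bounded in $n$. By Montel's theorem, $(\Phi_n)$ is tight in the space of entire functions with locally uniform convergence. Let $\Phi$ be a limit in law along a subsequence. By \eqref{ode}, almost surely,
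$$\nabla\Phi(z)=\big(\nabla\Phi(0)+(\Gamma-I)z\big)\Phi(z)$$
for all rational $z\in\mathcal C$, hence on $\mathcal C$. Both sides are entire and $\mathcal C$ is open in $\R^2$, so the identity holds on $\mathbb C^2$. With $\Phi(0)=1$, it gives $\Phi(z)=\exp\{z^\top\nabla\Phi(0)+\frac12z^\top(\Gamma-I)z\}$. This is true for every subsequential limit, so for every $h\in\R^2$,
$$\Phi_n(h)\,\e^{-k_n(h)}=\exp\Big\{h^\top\Delta_n-\frac12h^\top Ih\Big\}+o_p(1).$$
The choice $h=(0,1)^\top$ proves (ii) for bounded $g$ and $v_n=\e^{g/\sqrt N}$.

\emph{Step 4: general alternatives.} Let $g$ and $v_n$ be as in the theorem, and let $g'$ be bounded. By \eqref{hell}, the likelihood ratios of $\eta$ on $H_n$ for $v_n$ and for $\e^{g'/\sqrt N}$ differ by at most $c\|g-g'\|+o(1)$ in $\mathbb L^1$. The same holds for their conditional expectations given $\mathcal F_n$. By \eqref{semi}, $\Delta_n(g')\to\Delta_n(g)$ in $\mathbb L^2$ uniformly in $n$, and $I(g')\to I(g)$, when $g'\to g$ in $\mathcal H$. Both assertions of (ii) follow. \qed\\

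The approximation in Step 4 also shows that the likelihood ratio of $\eta$ itself is $\exp\{S_n-\frac12\int g^2d\nu\}+o_p(1)$, with $S_n$ asymptotically $\mathcal N(0,\int g^2d\nu)$. So the laws of $\eta$ on $H_n$ under $\nu_n$ and $\nu$ are mutually contiguous.

\subsubsection*{Proof of Theorem \ref{eff}.}

\noindent By (P1), the constants in Lemma~\ref{super} are uniform in $\theta$. We first record some smoothness bounds. Let $p_\theta$ be the density of $\eta$ on $H_L$. Then $\nabla p_\theta/p_\theta=L^{d/2}S_L$ and
$$\frac{\nabla^2p_\theta}{p_\theta}=L^dS_LS_L^\top+\int_{H_L}\nabla^2f_\theta\,d(\eta-\Lambda)-\int_{H_L}\nabla f_\theta\nabla f_\theta^\top d\Lambda .$$
Hence $\E_\theta|\nabla p_\theta/p_\theta|^4+\E_\theta|\nabla^2p_\theta/p_\theta|^2\leq cL^{2d}$. Put $u=L^{d/2}(\theta'-\theta)$. For a bounded function $F$ of $\eta$ on $H_L$, Taylor's formula gives
\begin{equation}\label{taylor}
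\big|\E_{\theta'}F-\E_\theta F-\Cov_\theta(F,S_L)\,u\big|\leq c\,|u|^2\sup|F| .
\end{equation}

For finite $r$, let $\pi_\theta$ be the vector of probabilities of the non-null atoms of $\mathcal F_{L,r}$. These atoms do not depend on $\theta$. By Jensen's inequality, the above moment bound holds for $\pi_\theta$ too. So $\nabla\sqrt{\pi_\theta}=\frac12L^{d/2}\Delta_{L,r}(\theta)\sqrt{\pi_\theta}$ and $\nabla^2\sqrt{\pi_\theta}$ have Euclidean norms at most $cL^{d/2}$ and $cL^d$. Between $\theta$ and $\theta'$, the vectors $\sqrt\pi$ and $\Delta_{L,r}\sqrt\pi$ thus move by at most $c|u|$. The vector $X_0\sqrt\pi$ is $\Delta_{L,r}\sqrt\pi$ truncated at $A\sqrt\pi$, so it moves by at most $cA|u|$. Uniformly in $r$, we obtain
\begin{equation}\label{cont}
|I_{L,r}(\theta')-I_{L,r}(\theta)|\leq c|u|,\qquad \E_{\theta'}|X_0(\theta')-X_0(\theta)|^2\leq cA^2|u|^2 .
\end{equation}

\emph{Proof of (ii).} Let $\theta_n=\theta+h_n/\sqrt N$, with $h_n$ deterministic and bounded. Then $|u|\leq c(L/n)^{d/2}\leq cL^{-1/2}$, so $A|u|\to0$. In particular $I_{L,r}(\theta_n)\to I(\theta)$.

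Under $\theta_n$, Lemma~\ref{super} gives $U_n(\theta_n)=U_n^\circ(\theta_n)+o_p(1)$. The difference $U_n^\circ(\theta_n)-U_n^\circ(\theta)$ is a normalised sum of independent terms. Its variance is $O(A^2|u|^2+A^{-2})$ by \eqref{cont} and Lemma~\ref{multi}. By \eqref{taylor} and Lemma~\ref{super}, its mean is
$$-M^{d/2}\big(\E_{\theta_n}\xi_0(\theta)-\E_\theta\,\xi_0(\theta)\big)=-I(\theta)h_n+o(1).$$
So $U_n(\theta_n)=U_n^\circ(\theta)-I(\theta)h_n+o_p(1)$ under $\theta_n$, and also under $\theta$ by contiguity. Under $\theta$, Lemma~\ref{super} and Theorem~\ref{lan} (i) give $U_n^\circ(\theta)=\Delta_n(\theta)+o_p(1)$. Therefore
$$h_n+I_{L,r}(\theta_n)^+U_n(\theta_n)=I(\theta)^{-1}\Delta_n(\theta)+o_p(1).$$
With probability arbitrarily close to one, the rounded estimator $\tilde\theta_n$ takes one of a bounded number of such values $\theta_n$. We may thus substitute it for $\theta_n$, which proves (ii).

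\emph{Proof of (i).} Each $I(\theta)$ is positive definite. By \eqref{key}, \eqref{cont} and the compactness of $\Theta$, the matrices $I_{L,r}(\theta)^{-1}$ are bounded uniformly in $\theta$ and in all large $L$ and $r$. Fix such $L$ and $r<\infty$, and an integer $j_0$ with $2^{j_0}\geq AL$.

For $j\geq j_0$, let $\zeta_j(\theta')$ be the statistic $I_{L,r}(\theta')^{-1}U_{2^j}(\theta')$, truncated at a level $a$ and then centred under $\theta'$. By Lemma~\ref{super} and H\"older's inequality, its covariance with $S_{2^j}$ under $\theta'$ is $\Id+O(A^{-1/2}+a^{-1/2})$. Put $\delta_j=\delta2^{-jd/2}$. By \eqref{taylor}, applied in the window $W_{2^j}$, we can choose $L$ and $a$ large and then $\delta$ small so that
\begin{equation}\label{newton}
\big|\theta'+2^{-jd/2}\E_\theta\,\zeta_j(\theta')-\theta\big|\leq\delta_{j+1}/6\qquad\text{whenever }|\theta'-\theta|\leq\delta_j .
\end{equation}

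Let $\Theta_j$ be a maximal $(\delta_j/3)$-separated subset of $\Theta$. Let $\bar\zeta_j(\theta')$ be the mean of $\zeta_j(\theta')$ over the $\lfloor n/2^j\rfloor^d$ sub-windows $2^jk+W_{2^j}$ of $W_n$. The countably many test sets identify $\theta$, and their empirical avoidance frequencies converge by ergodicity. A minimum distance estimator is therefore consistent on the compact set $\Theta$. Let $\theta^{(j_0)}$ be a point of $\Theta_{j_0}$ nearest to it. Let $\theta^{(j+1)}$ be a point of $\Theta_{j+1}$ nearest to
$$\theta^{(j)}+2^{-jd/2}\,\bar\zeta_j(\theta^{(j)}),$$
and put $\tilde\theta_n=\theta^{(J)}$ with $J=\lfloor\log_2n\rfloor$.

Each step has length at most $c2^{-jd/2}$. So it suffices to show that $|\theta^{(J-k)}-\theta|\leq\delta_{J-k}$ with probability tending to one, as $n\to\infty$ and then $k\to\infty$. The corresponding bound at $j_0$ holds with probability tending to one. By \eqref{newton} and induction, it propagates to $J-k$ provided that
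\begin{equation}\label{fluct}
|\bar\zeta_j(\theta')-\E_\theta\,\zeta_j(\theta')|\leq2^{-d/2}\delta/6
\end{equation}
for all $j_0\leq j<J-k$ and all $\theta'\in\Theta_j$ within $\delta_j$ of $\theta$. The number of these $\theta'$ is bounded uniformly in $j$.

Fix a large $j_1$. For $j\leq j_1$, \eqref{fluct} holds with probability tending to one, by ergodicity. For $j>j_1$, delete the grains with $R\geq2^j$. This changes $\E_\theta\,\zeta_j(\theta')$ by at most $c\,\omega(2^{j_1})$. It changes $\bar\zeta_j(\theta')$ by at most
$$\frac cN\sum_{(x,K)\in\eta\cap H_n}\min(R,n)^d\,\mathbf 1\{R\geq2^{j_1}\}.$$
This bound does not depend on $j$ or $\theta'$, and its mean is at most $c\,\omega(2^{j_1})$. After the deletion, sub-windows at distance at least $2^j$ in the supremum norm are independent, so the variance of $\bar\zeta_j(\theta')$ is $O(2^{jd}/N)$. By the inequalities of Markov and Chebyshev, the probability that \eqref{fluct} fails somewhere is at most $c\,\omega(2^{j_1})+c2^{-kd}+o(1)$. Since $j_1$ is arbitrary, this proves (i). \qed

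\subsubsection*{Proof of Theorem \ref{sharp}.}

\noindent Let $b\geq1$ and $q\geq2$ be integers, and put $\kappa^2=\frac12\log q$. For $1\leq j\leq q$, a cloud of type $j$ is a Poisson process of intensity $u_j=\kappa2^{-jd/2}$ in the cube $C_j=[-2^{j-1},2^{j-1}]^d$. Its grain is the union of the unit balls centred at its points, and empty clouds are ignored. Let $\nu^{b,q}$ be the grain measure in which clouds of type $j$ have intensity $\rho_j=b\,2^{-jd}/(q\kappa^2)$. Then
$$\int R^d\tilde w(R)\,d\nu^{b,q}\leq2^db\,\kappa^{-2}\,\tilde w(2^q+2),$$
which tends to $0$ as $q\to\infty$. Choose $q_b>b$ so that it is at most $2^{-b}$, and set $\nu_*=\sum_b\nu^{b,q_b}$.

The observation is a function of the centres of the unit balls that lie in $W=[-1,n+1]^d$. It suffices to compare the laws of these point processes under $\theta$ and $\theta+h/\sqrt N$, for $h>0$. Fix $b$ and $q=q_b$, and put $\gamma_j=h/(q\,u_j2^{jd})$. For $0\leq t\leq1$, let $\mathbb Q_t$ be the law obtained when the single balls have intensity $\theta+(1-t)h/\sqrt N$ and each $\rho_j$ in $\nu^{b,q}$ is increased by $t\gamma_j/\sqrt N$.

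The law $\mathbb Q_0$ corresponds to $\theta+h/\sqrt N$. Since $\sum_j\gamma_j^2/\rho_j=h^2/b$, \eqref{hell} shows that $\mathbb Q_1$ is within $ch/\sqrt b$ of the law under $\theta$ for large $n$. It remains to compare $\mathbb Q_0$ and $\mathbb Q_1$.

Let $F$ be a function of the centres in $W$, with $|F|\leq1$. The intensity measure is affine in $t$. By the perturbation formula for Poisson processes \cite[Chapter 19]{lp}, the derivative of $\int F\,d\mathbb Q_t$ is the integral of $\E D_yF$ against the derivative of this measure. Under $\mathbb Q_t$, the centres are the union of a Poisson process $\Pi$ of intensity $\theta$ on $W$ and an independent process $\Pi_t'$. Put $\phi_{j,x}=(u_j/\theta)\mathbf 1_{(x+C_j)\cap W}$ and
$$\mathcal E(\phi)=\e^{-\theta\int\phi}\prod_{z\in\Pi}(1+\phi(z)),\qquad \mathcal L(\phi)=\sum_{z\in\Pi}\phi(z)-\theta\int\phi .$$
Adding to $\Pi$ a cloud of type $j$ at $x$ multiplies its density by $\mathcal E(\phi_{j,x})$. The contribution of the single balls is given by \eqref{poincare}. Since $\sum_j\gamma_j\int\phi_{j,x}\,dx=(h/\theta)\mathbf 1_W$, we obtain
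$$\frac d{dt}\int F\,d\mathbb Q_t=\frac{\E[F(\Pi\cup\Pi_t')\,\Xi]}{\sqrt N},\qquad \Xi=\sum_j\gamma_j\int\big(\mathcal E(\phi_{j,x})-1-\mathcal L(\phi_{j,x})\big)dx .$$

The product of the integrands indexed by $(j,x)$ and $(k,x')$ has expectation $\e^\sigma-1-\sigma\leq\sigma^2\e^\sigma$, where $\sigma=\theta\int\phi_{j,x}\phi_{k,x'}$. Since $\theta\geq1$,
$$0\leq\sigma\leq\kappa^22^{-|j-k|d/2},\qquad \gamma_j\gamma_k\iint\sigma\,dx\,dx'=\frac{h^2|W|}{\theta q^2}.$$
Summing over $j$ and $k$ gives $\E\,\Xi^2\leq ch^2N\kappa^2\e^{\kappa^2}/q\leq ch^2Nq^{-1/2}\log q$. For large $n$, the supremum in the theorem is therefore at most
$$ch\big(b^{-1/2}+q_b^{-1/4}\sqrt{\log q_b}\big).$$
As $b$ is arbitrary, the first assertion follows.

Suppose that an estimator $\check\theta_n$ were $\sqrt N$-consistent on a set of positive measure. Then there would be $t>0$ and a set $\Theta'$ of positive measure such that $\Prob_\theta(|\check\theta_n-\theta|\leq t/\sqrt N)\geq2/3$ for all $n$ and all $\theta\in\Theta'$. By Steinhaus' theorem, for large $n$ the set $\Theta'$ contains two points at distance $3t/\sqrt N$. The two corresponding events are disjoint, so the two laws are at total variation distance at least $1/3$. This contradicts the first assertion. \qed

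\end{document}
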